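# Multiobjective robust (relative) regret for convex problems: The optimal number of scenarios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective optimization; Robust optimization; Robust regret; Scenario reduction; Polytopal approximation

**Abstract.** Consider $m\ge2$ uncertain objectives which are convex and Lipschitz continuous on a compact convex feasible set in $\mathbb R^n$ and depend continuously on a parameter from a compact set in $\mathbb R^d$. Groetzner and Werner sandwich the non-dominated set of the robust (relative) regret problem by approximating a convex uncertainty set with polytopes. Under linear uncertainty, $p$ vertices give a sandwich of width $O(p^{-2/(d-1)})$. We show that $p$ scenarios adapted to the instance give width $O(p^{-2/(m-1)})$ for fixed $m$ and $n$, and width $O(p^{-2/(m+3)})$ uniformly in $n$ and $d$. For linear uncertainty and $n,d\ge m+2$, we determine the worst-case width up to absolute constants, simultaneously in $p$, $m$, $n$ and $d$. In particular, polynomially many scenarios in $m$ suffice for any fixed normalized accuracy. For fixed $m$, an explicit method attains the dimension-free rate, given an oracle for worst-case scenarios. An example shows that the exponent $2/(d-1)$ cannot be improved for outer polytopes, for non-convex feasible sets, or for scenarios chosen independently of the instance.

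## 1. Introduction

### 1.1. Motivation

Decisions with several conflicting criteria often have to be made before the data are known. One way to judge such a decision is by its regret, the loss against the best value attainable in hindsight, cf. Kouvelis and Yu (1997). Groetzner and Werner (2022) carried this criterion over to $m$ objectives by minimizing the vector of worst-case (relative) regrets.

For an infinite uncertainty set $U\subset\mathbb R^d$, the resulting problem is semi-infinite. Their main approximation result (Theorem 3.12) therefore replaces a convex $U$ by inner and outer polytopes. The non-dominated sets of the two approximate problems enclose the true one, and they converge to it if every weakly non-dominated point is non-dominated. For Lipschitz objectives with linear uncertainty, their Theorem 3.14 and Remark 3.10 bound the width of this sandwich by $O(p^{-2/(d-1)})$, where $p$ is the number of vertices. The number of scenarios thus grows exponentially with the number of uncertain parameters. Later work treats exact reductions of $U$ (Becker, Halffmann, & Schöbel, 2026) and iterative scenario generation (Chlumsky-Harttmann, Schmidt, & Schöbel, 2023), but we are not aware of a better rate.

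We show that the dependence on $d$ can be removed for problems which are convex and Lipschitz in the decision, the class on which the continuous complexity analysis of Groetzner and Werner (2022) also rests. The scenarios are chosen to approximate the non-dominated set, and they need not approximate $U$. Our contributions are as follows:

- We obtain the rate $p^{-2/(m-1)}$ for fixed $m$ and $n$, and the dimension-free rate $p^{-2/(m+3)}$. For two objectives these are $p^{-2}$ and $p^{-2/5}$, whatever $d$ is. Neither convexity of $U$ nor linear uncertainty is needed.
- We determine the dependence on $m$ as well. Under linear uncertainty and for $n,d\ge m+2$, our upper and lower bounds agree up to absolute constants for every $p\ge2$ (Theorem 2.2).
- We deduce Hausdorff convergence without the regularity assumption, either after discarding extreme trade-offs or under strong convexity (Corollary 2.4).
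- For fixed $m$, we construct scenario sets of optimal dimension-free order from an oracle for worst-case scenarios (Proposition 4.1). The oracle itself may be expensive, and we do not claim polynomial running time.

### 1.2. Problem formulation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathbb R^m_{\geq}$, $\mathbb R^m_{>}$ for the closed and the open positive orthant. Let $m\ge2$ and $L,D>0$. Except in Section 6, we assume:

- (A1): $X\subset\mathbb R^n$ is non-empty, compact and convex with diameter at most $D$. The set $U\subset\mathbb R^d$ is non-empty and compact, and $f:X\times U\to\mathbb R^m$ is continuous.
- (A2): Each $f_i(\cdot,u)$ is convex and $L$-Lipschitz on $X$.

*Linear uncertainty* refers to the optional assumption

- (A3): $f_i(x,u)=f_i^0(x)+u^\top f_i^1(x)$ for suitable functions $f_i^0$ and $f_i^1$.

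We put $\nu:=\min\{n,d\}$ if (A3) holds, and $\nu:=n$ otherwise.

With $f_i^*(u):=\min_{x\in X}f_i(x,u)$, the regret and the relative regret are
$$r_i(x,u):=f_i(x,u)-f_i^*(u),\qquad s_i(x,u):=r_i(x,u)/f_i^*(u).$$
For the latter we always assume $f_i^*\ge f_{\min}>0$. For non-empty compact $V\subseteq U$, let
$$R_i(x,V):=\max_{u\in V}r_i(x,u),\qquad S_i(x,V):=\max_{u\in V}s_i(x,u).$$
We denote the non-dominated set and the efficient set of $\min_{x\in X}R(x,V)$ by $Y^N(V)$ and $X^E(V)$. The aim is to approximate $Y^N(U)$ by means of a small set $V$.

Each $r_i(\cdot,u)$ is convex and $L$-Lipschitz with minimum zero, so it takes values in $[0,LD]$. The same holds for $s_i$ with $L/f_{\min}$ in place of $L$. Our upper bounds use only these properties, apart from one step of Lemma 3.2 where both cases are treated. We therefore give the arguments for $R$.

Section 2 states the main result and Section 3 proves it. Section 4 treats the computation of scenarios, Section 5 discusses related work, and Section 6 illustrates the limits of the result.

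## 2. Scenario approximation of multiobjective robust (relative) regret

### 2.1. The width of the sandwich

**Definition 2.1.** The *upper image* of $V$ is $\mathcal P(V):=\{R(x,V)\mid x\in X\}+\mathbb R^m_{\geq}$. The *width* of $V$ is
$$\Delta(V):=\min\{\varepsilon\ge0\mid \mathcal P(V)+\varepsilon\mathbf 1\subseteq\mathcal P(U)\}.$$

Since $\mathcal P(U)\subseteq\mathcal P(V)$, the width is the Hausdorff distance of the two upper images in the maximum norm. It is at most $LD$. It yields the sandwich
$$Y^N(U)\subseteq\big(Y^N(V)+\mathbb R^m_{\geq}\big)\setminus\big(Y^N(V)+\Delta(V)\mathbf 1+\mathbb R^m_{>}\big),$$
which has the form of Corollary 3.16 in Groetzner and Werner (2022). If $U$ is convex, $V$ is finite and (A3) holds, then $R(x,V)=R(x,\operatorname{conv}V)$ by their Proposition 3.8. In this case $V$ defines an inner polytopal approximation with at most $|V|$ vertices.

Let $\Lambda:=\{\lambda\in\mathbb R^m_{\geq}\mid\mathbf 1^\top\lambda=1\}$ and $g_V(\lambda):=\min_{x\in X}\lambda^\top R(x,V)$. As $\mathcal P(V)$ is closed and convex, separation gives
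$$\mathcal P(V)=\{y\mid\lambda^\top y\ge g_V(\lambda)\ \ \forall\lambda\in\Lambda\},\qquad \Delta(V)=\max_{\lambda\in\Lambda}\big(g_U(\lambda)-g_V(\lambda)\big).\tag{1}$$

### 2.2. The optimal rate

For $p\ge2$ put $\kappa:=\log_2p$ and
$$\Phi(p):=\begin{cases}\min\Big\{1,\sqrt{\dfrac{\log_2(2m/\kappa)}{\kappa}}\Big\}&\text{if }p<2^m,\\[3mm] \dfrac1{\sqrt m}\min\Big\{p^{-2/(m+3)},\ \Big(\dfrac\nu p\Big)^{2/(m-1)}\Big\}&\text{if }p\ge2^m.\end{cases}$$

**Theorem 2.2** (Optimal inner approximations). *There are absolute constants $c,C>0$ such that the following holds for all integers $m,p\ge2$.*

*(i) Under (A1) and (A2), there is a set $V\subseteq U$ with $1\le|V|\le p$ and*
$$\Delta(V)\le C\,LD\,\Phi(p).$$
*The same holds for $S$, with $L/f_{\min}$ in place of $L$.*

*(ii) For all $n,d\ge m+2$, there is an instance satisfying (A1)–(A3), with $U$ convex, $f$ affine in $x$, $L=D=3$ and $f_{\min}=1$, in which every $V\subseteq U$ with $1\le|V|\le p$ has*
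$$\Delta(V)\ge c\,\Phi(p),$$
*both for $R$ and for $S$.*

The proof follows in Section 3.

**Remark 2.3.** Let $0<\varepsilon\le1$. For fixed $m$, width $\varepsilon LD$ is attained with
$$O\big(\min\{\nu,\varepsilon^{-2}\}\,\varepsilon^{-(m-1)/2}\big)$$
scenarios, in place of $O(\varepsilon^{-(d-1)/2})$. The new exponent is better whenever $d>m$. For arbitrary $m$, Section 3.3 shows that $m^{O(\varepsilon^{-2})}$ scenarios suffice. By (ii), the order of this last exponent is optimal for small fixed $\varepsilon$ and $m\to\infty$.

### 2.3. Convergence of the non-dominated set

For $0<\tau\le1/m$, let $Y^\tau(V)\subseteq Y^N(V)$ consist of all points $R(x,V)$ such that $x$ attains $g_V(\lambda)$ for some $\lambda\in\Lambda$ with $\lambda\ge\tau\mathbf 1$. The Hausdorff distance $d_H$ refers to the maximum norm in $\mathbb R^m$ and to the Euclidean norm in $\mathbb R^n$. The next statement applies in particular to the sets from Theorem 2.2(i).

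**Corollary 2.4** (Convergence without regularity). *(i) If $\tau_p\to0$ and $\Delta(V_p)/\tau_p\to0$, then $d_H(Y^{\tau_p}(V_p),Y^N(U))\to0$.*

*(ii) Let all $r_i(\cdot,u)$ be strongly convex with modulus $\mu>0$, and put $\delta:=\sqrt{2\Delta(V)/\mu}$. Then*
$$d_H(X^E(V),X^E(U))\le\delta,\qquad d_H(Y^N(V),Y^N(U))\le\Delta(V)+2L\delta.$$

**Proof.** (i) Let $y\in Y^\tau(V)$ belong to the weight $\lambda$. By compactness, some $y'\in Y^N(U)$ satisfies $y'\le y+\Delta(V)\mathbf 1$. Moreover, $\lambda^\top y'\ge g_V(\lambda)=\lambda^\top y$. Hence all entries of $y+\Delta(V)\mathbf 1-y'$ lie in $[0,\Delta(V)/\tau]$, and $\|y-y'\|_\infty\le\Delta(V)/\tau$.

Conversely, fix $\bar y\in Y^N(U)$. Take a saddle point of $\lambda^\top(R(x,V_p)-\bar y)$ over $x\in X$ and $\lambda\in\Lambda$ with $\lambda\ge\tau_p\mathbf 1$. Its value is at most zero, and its image $y_p$ lies in $Y^{\tau_p}(V_p)$. Testing with $\lambda=(1-m\tau_p)\mathbf e_i+\tau_p\mathbf 1$ gives $(1-m\tau_p)(y_p-\bar y)_i\le m\tau_pLD$. Every cluster point $y$ of $(y_p)$ thus satisfies $y\le\bar y$. It also lies in $\mathcal P(U)$, so $y=\bar y$.

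The 1-Lipschitz functions $\operatorname{dist}(\cdot,Y^{\tau_p}(V_p))$ therefore tend to zero pointwise on the bounded set $Y^N(U)$, and hence uniformly.

(ii) For $\lambda\in\Lambda$, let $x_V$ and $x_U$ be the unique points attaining $g_V(\lambda)$ and $g_U(\lambda)$. As $\lambda$ varies, they range over exactly $X^E(V)$ and $X^E(U)$. By strong convexity, every $x'$ with $\lambda^\top R(x',U)\le g_V(\lambda)+\Delta(V)$ satisfies $\|x'-x_V\|\le\delta$. This applies to $x_U$, and also to a point $x'$ with $R(x',U)\le R(x_V,V)+\Delta(V)\mathbf 1$. Consequently,
$$R(x_U,U)-(2L\delta+\Delta(V))\mathbf 1\le R(x_V,V)\le R(x_V,U)\le R(x_U,U)+L\delta\mathbf 1.\qquad\square$$

## 3. Problem properties

In Sections 3.1–3.3 we rescale so that $L=D=1$. A convex 1-Lipschitz function $h$ on $X$ extends to the convex 1-Lipschitz function $x\mapsto\min_{x'\in X}(h(x')+\|x-x'\|)$ on $\mathbb R^n$. Subgradients always refer to this extension, so they exist and have norm at most one.

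### 3.1. Few scenarios for one scalarization

**Lemma 3.1** (Scenarios from subgradient steps). *Let $\psi:\mathbb R^m\to\mathbb R$ be convex, non-decreasing and 1-Lipschitz in the maximum norm. For every integer $K\ge1$, there are $\hat x\in X$ and $V\subseteq U$ with $|V|\le mK$ and*
$$\psi(R(\hat x,U))\le\min_{x\in X}\psi(R(x,V))+K^{-1/2}.$$

**Proof.** Start at any $x_1\in X$. Given $x_k$, choose $u_{k,i}\in U$ maximizing $r_i(x_k,\cdot)$ for each $i$. Let $a_k$ be a subgradient at $x_k$ of the convex 1-Lipschitz function
$$h_k(x):=\psi\big(r_1(x,u_{k,1}),\dots,r_m(x,u_{k,m})\big),$$
and let $x_{k+1}$ be the projection of $x_k-K^{-1/2}a_k$ onto $X$. For $x\in X$ we have
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2K^{-1/2}a_k^\top(x_k-x)+1/K.$$
Summation gives $\frac1K\sum_{k=1}^Ka_k^\top(x_k-x)\le K^{-1/2}$. With $V:=\{u_{k,i}\mid k\le K,\ i\le m\}$,
$$\psi(R(x,V))\ge h_k(x)\ge\psi(R(x_k,U))-a_k^\top(x_k-x).$$
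Average over $k$, and let $\hat x$ be the iterate with the smallest value $\psi(R(x_k,U))$. $\square$

**Lemma 3.2** (One weight). *For $\lambda\in\Lambda$ and $0<\varepsilon\le1$, there is $V\subseteq U$ with $g_V(\lambda)\ge g_U(\lambda)-\varepsilon$ and $|V|\le3m\min\{\nu,\varepsilon^{-2}\}$.*

**Proof.** Lemma 3.1 with $\psi(y)=\lambda^\top y$ gives such a set with $m\lceil\varepsilon^{-2}\rceil$ elements.

Next, consider the compact convex sets
$$\Big\{x\in X\ \Big|\ \sum_i\lambda_ir_i(x,u_i)\le g_U(\lambda)-\varepsilon\Big\},\qquad(u_1,\dots,u_m)\in U^m.$$
They have no common point. By Helly's theorem, at most $n+1$ of them already have none. This gives a set with at most $m(n+1)$ elements.

Finally, assume (A3). The minimax theorem (Sion, 1958) provides probability measures $\mu_i$ on $U$ with $\sum_i\lambda_i\int r_i(x,u)\,d\mu_i(u)\ge g_U(\lambda)$ for all $x\in X$. The $i$-th integral depends on $\mu_i$ only through the mean of $(u,f_i^*(u))\in\mathbb R^{d+1}$. For $s_i$, it depends only on the mean of $(1,u)/f_i^*(u)\in\mathbb R^{d+1}$. By Carathéodory's theorem, each $\mu_i$ may be taken to have at most $d+2$ atoms. The atoms form a set with at most $m(d+2)$ elements. $\square$

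### 3.2. Few weights for the whole upper image

We now bound the number of weights to which Lemma 3.2 has to be applied. Let $\phi:X\to\mathbb R$ be convex and continuous, let $\rho_1,\dots,\rho_k$ be convex and 1-Lipschitz on $X$, and put
$$G(\theta):=\min_{x\in X}\big(\phi(x)+\theta^\top\rho(x)\big),\qquad\theta\in\mathbb R^k_{\geq}.\tag{2}$$
No Lipschitz bound is imposed on $\phi$. This will allow us to absorb some of the objectives into $\phi$ and to argue recursively.

**Lemma 3.3** (Rounding of weights). *Let $x$ attain $G(\theta)$.*

*(a) There are vectors $a_i$ with $\|a_i\|\le1$ such that, for all $x'\in X$,*
$$\xi_i(x'):=\rho_i(x')-\rho_i(x)-a_i^\top(x'-x)\ge0\quad\text{and}\quad\phi(x')+\theta^\top\rho(x')\ge G(\theta)+\theta^\top\xi(x').$$

*(b) Let $\theta'\ge0$ be a random vector with finitely many values and mean $\theta$. Then*
$$G(\theta)-\mathbb E\,G(\theta')=\mathbb E\big[\phi(x)+\theta'^\top\rho(x)-G(\theta')\big].$$
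*This quantity is at most $h\sqrt k/2$ if the coordinates of $\theta'$ are independent and each ranges in an interval of length $h$. It is at most $\ell^{-1/2}$ if $\theta'$ is the average of $\ell$ independent, identically distributed elements of $\{\mathbf e_1,\dots,\mathbf e_k\}$.*

**Proof.** By optimality of $x$ and the sum rule for subdifferentials, there are subgradients $a_i$ of $\rho_i$ at $x$ with $\phi(x')-\phi(x)+\sum_i\theta_ia_i^\top(x'-x)\ge0$ on $X$. Hence $\xi\ge0$, and for all $\theta'\ge0$,
$$\phi(x')+\theta'^\top\rho(x')\ge\phi(x)+\theta'^\top\rho(x)+\theta'^\top\xi(x')+\sum_i(\theta_i'-\theta_i)a_i^\top(x'-x).$$
Taking $\theta'=\theta$ gives (a). Minimizing over $x'$ gives
$$\phi(x)+\theta'^\top\rho(x)-G(\theta')\le\Big\|\sum_i(\theta_i'-\theta_i)a_i\Big\|.$$
By independence, the second moment of the right-hand side is at most $kh^2/4$ in the first case of (b), and at most $1/\ell$ in the second. $\square$

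**Definition 3.4.** A finite subset $T$ of a cube $Q\subset\mathbb R^k_{\geq}$ is a *$\delta$-skeleton* of $G$ on $Q$ if
$$\max_{\theta\in T}\big(G(\theta)-\theta^\top y\big)\ge\max_{\theta\in Q}\big(G(\theta)-\theta^\top y\big)-\delta\qquad\forall y\in\mathbb R^k.$$

The following lemma is the source of the sharp dependence on $m$.

**Lemma 3.5** (Small skeletons). *Let $A:=25000$. For all $k\ge0$ and $t\ge1$, every function of the form (2) has a $(\sqrt k/t^2)$-skeleton on $[0,1]^k$ with at most $(At)^k$ points.*

**Proof.** We use induction on $\lfloor\log_4t\rfloor$, simultaneously for all $k$ and $G$. The case $k=0$ is trivial. If $t<4$, take the grid of mesh $1/8$, which has $9^k$ points. Round a maximizer of $G(\theta)-\theta^\top y$ to this grid, independently in each coordinate and without bias. By Lemma 3.3(b), the expected loss is at most $\sqrt k/16\le\sqrt k/t^2$.

Now let $t\ge4$. We construct one set of points for each partition $\{1,\dots,k\}=I_1\cup I\cup J$, where parts may be empty. Put
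$$Q:=\{1\}^{I_1}\times[1/32,1]^I\times[0,1/32]^J,\qquad k':=|I|,\qquad\gamma:=\sqrt k/k'.$$
We write $(\vartheta,\eta)$ for the weight with entries $1$ on $I_1$, $\vartheta$ on $I$ and $\eta$ on $J$. If $I=\emptyset$, Step 1 is omitted, $Z$ is a single point, and all terms involving $\gamma$ are absent.

*Step 1: a net for the coordinates in $I$.* We claim that there is $Z\subset\mathbb R^I$ with $|Z|\le2^k(6000t)^{k'}$ such that
$$\operatorname{dist}\big(\theta_I-\rho_I(x)/\gamma,\ Z\big)\le\sqrt{k'}/t\quad\text{whenever $\theta\in Q$ and $x$ attains $G(\theta)$.}\tag{3}$$

For each of the at most $2^k$ vertices $v$ of $Q$, fix a point $x_v$ attaining $G(v)$ and vectors as in Lemma 3.3(a). Let $M_v$ be the matrix whose rows are these vectors for $i\in I$.

Given $\theta$ and $x$ as in (3), round $\theta$ to a vertex of $Q$, independently in each coordinate and without bias. By Lemma 3.3(b), some vertex $v$ satisfies $\phi(x)+v^\top\rho(x)\le G(v)+\sqrt k/2$. Lemma 3.3(a), applied at $x_v$, then gives $v^\top\xi\le\sqrt k/2$, where $\xi=\xi(x)\ge0$. Since $v_i\ge1/32$ on $I$, we obtain
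$$\rho_I(x)=\rho_I(x_v)+M_v(x-x_v)+\xi_I,\qquad\|\xi_I\|_1\le16\sqrt k.$$

Let $B_1$ be the unit ball of the 1-norm in $\mathbb R^I$. The matrix $M_v$ has Frobenius norm at most $\sqrt{k'}$. By the singular value decomposition and the Cauchy–Schwarz inequality, it maps the Euclidean unit ball into $\sqrt{k'}\,O_vB_1$ for an orthogonal matrix $O_v$. As $\theta_I\in k'B_1$ and $1/\gamma=k'/\sqrt k\le\sqrt{k'}$, it follows that
$$\theta_I-\rho_I(x)/\gamma\ \in\ -\rho_I(x_v)/\gamma+17k'B_1+k'O_vB_1.\tag{4}$$

For an integer $q\ge1$, rounding towards zero shows that $qk'B_1$ is covered by Euclidean balls of radius $\sqrt{k'}$ around its integer points. The number of these points is at most $2^{k'}\binom{(q+1)k'}{k'}\le(2e(q+1))^{k'}$. Thus the set in (4) is covered by $(144e^2)^{k'}$ balls of radius $2\sqrt{k'}$. By the usual volume bound, each of them is covered by $(1+4t)^{k'}\le(5t)^{k'}$ balls of radius $\sqrt{k'}/t$. Since $720e^2<6000$, the claim follows.

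*Step 2: recursion for the coordinates in $J$.* For $z\in Z$, define
$$G_z(\eta):=\max_{\vartheta\in[0,1]^I}\Big(G(\vartheta,\eta)-\frac\gamma2\|\vartheta-z\|^2\Big),$$
and let $\vartheta(z,\eta)$ be a maximizer. By the minimax theorem, $G_z(\eta)=\min_{x\in X}(\phi_z(x)+\eta^\top\rho_J(x))$ with the convex continuous function
$$\phi_z(x):=\phi(x)+\sum_{i\in I_1}\rho_i(x)+\max_{\vartheta\in[0,1]^I}\Big(\vartheta^\top\rho_I(x)-\frac\gamma2\|\vartheta-z\|^2\Big).$$
Hence $\eta\mapsto32\,G_z(\eta/32)$ is again of the form (2). Apply the induction hypothesis to it with parameter $t/4$ and scale back. This gives a skeleton $T_z$ of $G_z$ on $[0,1/32]^J$ with at most $(At/4)^{|J|}$ points and error at most
$$\frac1{32}\cdot\frac{16\sqrt{|J|}}{t^2}\le\frac{\sqrt k}{2t^2}.$$
Let $T$ consist of the weights $(\vartheta(z,\eta),\eta)$ for all partitions, all $z\in Z$ and all $\eta\in T_z$. Then
$$|T|\le2^k\big(1+6000t+At/4\big)^k\le(At)^k.$$

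*Step 3: $T$ is a skeleton.* Fix $y\in\mathbb R^k$ and put $H(\theta'):=G(\theta')-\theta'^\top y$. Let $(x,\theta)$ be a saddle point of $\phi(x)+\theta^\top(\rho(x)-y)$ on $X\times[0,1]^k$. Then $\theta$ maximizes $H$, the point $x$ attains $G(\theta)$, and $y_i=\rho_i(x)$ whenever $0<\theta_i<1$.

Choose the partition $I_1=\{i\mid\theta_i=1\}$, $I=\{i\mid1/32\le\theta_i<1\}$, $J=\{i\mid\theta_i<1/32\}$. Then $y_I=\rho_I(x)$. By (3), there is $z\in Z$ such that $\bar z:=z+y_I/\gamma$ satisfies
$$\frac\gamma2\|\theta_I-\bar z\|^2\le\frac{\sqrt k}{2t^2}.$$
Expanding the square shows that, for a constant $c_0$ independent of $\eta$,
$$G_z(\eta)-\eta^\top y_J=c_0+\max_{\vartheta\in[0,1]^I}\Big(H(\vartheta,\eta)-\frac\gamma2\|\vartheta-\bar z\|^2\Big),$$
and that this maximum is attained at $\vartheta(z,\eta)$. For $\eta=\theta_J$, the maximum is at least $H(\theta)-\sqrt k/(2t^2)$. As $T_z$ is a skeleton, the maximum is at least $H(\theta)-\sqrt k/t^2$ for some $\eta\in T_z$. For this $\eta$ we have $H(\vartheta(z,\eta),\eta)\ge H(\theta)-\sqrt k/t^2$. $\square$

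Call $W\subset\Lambda$ *$\varepsilon$-sufficient* if every $y$ with $\lambda^\top y\ge g_U(\lambda)$ for all $\lambda\in W$ satisfies $\lambda^\top y\ge g_U(\lambda)-\varepsilon$ for all $\lambda\in\Lambda$.

**Proposition 3.6** (Few weights). *(a) For every integer $\ell\ge1$, there is an $\ell^{-1/2}$-sufficient set with $\binom{m+\ell-1}{\ell}$ elements.*

*(b) For every $t\ge1$, there is an $(m^{-1/2}t^{-2})$-sufficient set with at most $m8^m(At)^{m-1}$ elements.*

**Proof.** (a) Take $W=\Lambda\cap\ell^{-1}\mathbb Z^m$. Apply the second case of Lemma 3.3(b) with $\phi=0$ and $\rho=R(\cdot,U)$.

(b) Extend $g_U$ to $\mathbb R^m_{\geq}$ by positive homogeneity. Consider all pairs $(j,b)$ with $b\in\mathbb Z^m_{\geq}$, $\|b\|_1\le2m$ and $b_j\ge1$. There are at most $m\binom{3m}{m}\le m8^m$ of them. For weights $\theta$ with $\theta_j=0$, the function $\theta\mapsto g_U(b+\theta)$ has the form (2) with $k=m-1$ and $\phi=b^\top R(\cdot,U)$. Take a skeleton from Lemma 3.5 for each pair. Let $W$ consist of the resulting vectors $b+\theta$, normalized to lie in $\Lambda$.

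Let $y$ satisfy the inequalities given by $W$, and let $\lambda\in\Lambda$ have largest entry $\lambda_j\ge1/m$. Put $\alpha:=\lceil m\lambda_j\rceil/\lambda_j\in[m,2m]$. Then $\alpha\lambda=b+\theta$ for one of our pairs $(j,b)$ and some $\theta\in[0,1]^m$ with $\theta_j=0$. The skeleton property gives $\alpha(g_U(\lambda)-\lambda^\top y)\le\sqrt{m-1}/t^2$. Dividing by $\alpha\ge m$ proves the claim. $\square$

### 3.3. Proof of Theorem 2.2(i)

Let $W$ be $\varepsilon$-sufficient with $\varepsilon\le1$. Let $V$ be the union of the sets from Lemma 3.2 over all $\lambda\in W$. If $y\in\mathcal P(V)$, then $\lambda^\top(y+\varepsilon\mathbf 1)\ge g_U(\lambda)$ for $\lambda\in W$. Hence $y+2\varepsilon\mathbf 1\in\mathcal P(U)$ by (1), and so $\Delta(V)\le2\varepsilon$. Proposition 3.6 now yields sets with
$$\Delta(V)\le2\ell^{-1/2},\qquad|V|\le3m\ell\tbinom{m+\ell-1}{\ell},\tag{5}$$
and sets with
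$$\Delta(V)\le2m^{-1/2}t^{-2},\qquad|V|\le(Bt)^{m-1}\min\{\nu,t^4\}.\tag{6}$$
Here $B:=1536A$, and we used $3m^38^m\le1536^{m-1}$. Taking $\ell=\lceil4\varepsilon^{-2}\rceil$ in (5) gives the bound $m^{O(\varepsilon^{-2})}$ of Remark 2.3.

*The range $2\le p\le2^m$.* Put $\omega:=\kappa/\log_2(2m/\kappa)$ and $\chi(s):=s\log_2(2m/s)$. The function $\chi$ increases on $(0,m/2]$. Since $2m/\kappa\ge2$, we have
$$\omega\le\kappa\le m,\qquad\kappa\le\chi(\omega)\le2\kappa.\tag{7}$$
We show that width $23\min\{1,\omega^{-1/2}\}$ is attainable. If $\omega<64$, a single scenario suffices, because $\Delta(V)\le1$.

Otherwise let $\ell:=\lfloor\omega/64\rfloor$, so that $\omega/128\le\ell\le m$. With $\zeta:=(2m/\ell)^\ell\ge2^\ell$ we have $m\le\zeta$, $3\ell\le\zeta^2$ and $\binom{m+\ell-1}{\ell}\le e^\ell\zeta\le\zeta^3$. Moreover, by (7),
$$\log_2\zeta=\chi(\ell)\le\chi(\omega/64)=\frac{\chi(\omega)+6\omega}{64}\le\frac\kappa8.$$
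So (5) gives $|V|\le\zeta^6\le p$ and $\Delta(V)\le23\omega^{-1/2}$. In particular, $2^m$ scenarios give width at most $23m^{-1/2}$.

*The range $p\ge2^m$.* Put $t_p:=\max\{p^{1/(m+3)},(p/\nu)^{1/(m-1)}\}\ge1$. Then
$$\Phi(p)=m^{-1/2}t_p^{-2},\qquad t_p^{m-1}\min\{\nu,t_p^4\}=p.\tag{8}$$
If $t_p\ge B$, then (6) with $t=t_p/B$ gives $|V|\le p$ and $\Delta(V)\le2B^2\Phi(p)$. If $t_p<B$, the set with at most $2^m$ scenarios has width at most $23m^{-1/2}\le23B^2\Phi(p)$. $\square$

### 3.4. Worst-case instances

Fix integers $q\ge1$ and $1\le\ell\le m$, and put $\beta:=\ell^{-1/2}$. We write $x=(z,v,w)$ and $u=(a,b,\pi)$, both in $\mathbb R^m\times\mathbb R\times\mathbb R^q$, and define
$$\begin{aligned}X&:=\{(z,v,w)\mid\|z\|+|v|\le1,\ \|w\|\le1\},\\ U&:=\{(a,b,\pi)\mid\|a\|\le1,\ |b|\le2,\ \pi\ge0,\ \mathbf 1^\top\pi=1\},\\ f_i(x,u)&:=4+(\beta a-\mathbf e_i)^\top z+bv+\pi^\top w.\end{aligned}\tag{9}$$
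This instance satisfies (A1)–(A3) with $L=D=3$, and
$$f_i^*(u)=4-\max\{\|\beta a-\mathbf e_i\|,|b|\}-\|\pi\|\ge1.$$
It follows that
$$r_i(x,u)\le2-z_i+\beta a^\top z+bv+\pi^\top w+\|\pi\|,\tag{10}$$
with equality if $|b|=2$. The right-hand side is convex in $\pi$, so
$$R_i(x,U)=3-z_i+\beta\|z\|+2|v|+\max_jw_j.\tag{11}$$
The maximum is attained with $|b|=2$ and $\pi$ a unit vector, where $f_i^*=1$. Therefore $S(x,U)=R(x,U)$ and $S(x,V)\le R(x,V)$. Every lower bound on the width for $R$ thus holds for $S$ as well.

Let $\Sigma:=\{z\in\mathbb R^m_{\geq}\mid\|z\|=1,\ \|z\|_1\le\sqrt\ell\}$.

**Lemma 3.7** (Many scenarios near each direction). *Suppose that $\Sigma$ contains $M$ points with pairwise distances at least $\sigma$. In instance (9), every non-empty $V\subseteq U$ with $|V|<M\lceil q/2\rceil$ satisfies*
$$\Delta(V)\ge\varepsilon:=\min\Big\{\frac{\sigma^2}{24\sqrt\ell},\ \frac1{6\sqrt q}\Big\}.$$

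**Proof.** Call a scenario *near* $z$ if $\|a-z\|<\sigma/2$. No scenario is near two of the $M$ points. Hence one of these points, say $z$, has fewer than $q/2$ near scenarios in $V$.

Put $\lambda:=z/\|z\|_1$. For $(z',v',w')\in X$, we have $\lambda^\top z'\le\|z'\|/\|z\|_1$ and $\max_jw_j'\ge-q^{-1/2}$. Since $\beta\le1/\|z\|_1$, (11) gives
$$g_U(\lambda)\ge3+\beta-1/\|z\|_1-q^{-1/2}.\tag{12}$$

For each near scenario in $V$, select an index at which $\pi$ is largest. Let $J$ be the set of these indices, so that $|J|<q/2$. Put $\delta_j:=-\varepsilon$ for $j\in J$ and $\delta_j:=2\varepsilon$ otherwise, and let $w:=-q^{-1/2}\mathbf 1+\delta$. As $\mathbf 1^\top\delta\ge q\varepsilon/2$,
$$\|w\|^2\le1-\varepsilon\sqrt q+4\varepsilon^2q\le1.$$
Thus $x:=(z,0,w)\in X$. We claim that every scenario in $V$ satisfies
$$\beta a^\top z+\pi^\top\delta+\|\pi\|\le\beta+1-\varepsilon.\tag{13}$$

If the scenario is not near $z$, then $\beta a^\top z\le\beta(1-\sigma^2/8)\le\beta-3\varepsilon$, while $\pi^\top\delta+\|\pi\|\le1+2\varepsilon$. If it is near $z$ with selected index $j$, then
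$$\|\pi\|\le\sqrt{\pi_j}\le1-\frac{1-\pi_j}2,\qquad\pi^\top\delta\le-\varepsilon+3\varepsilon(1-\pi_j).$$
Since $\varepsilon\le1/6$ and $a^\top z\le1$, (13) holds in this case too.

By (10) and (13), $R_i(x,V)\le3-z_i+\beta-q^{-1/2}-\varepsilon$ for all $i$. As $\lambda^\top z=1/\|z\|_1$, comparison with (12) gives $g_V(\lambda)\le g_U(\lambda)-\varepsilon$. $\square$

**Proof of Theorem 2.2(ii).** Instance (9) can be used whenever $m+1+q\le\nu=\min\{n,d\}$, by fixing the remaining coordinates of $x$ and $u$ at zero.

*The range $p\ge2^m$.* With $t:=t_p$ from (8), choose
$$\ell:=m,\qquad q:=\min\{\nu-m-1,\lceil t^4\rceil\},\qquad\sigma:=1/(18t).$$
Since $\nu\ge m+2$, we have $q\ge\min\{\nu,t^4\}/(m+2)$. The set $\Sigma$ is the non-negative part of the unit sphere, and it projects onto the non-negative part of the unit ball in $\mathbb R^{m-1}$. By comparing volumes, a maximal $\sigma$-separated subset of this projection has $M\ge(2\sigma)^{-(m-1)}=(9t)^{m-1}$ points. Their lifts to $\Sigma$ are also $\sigma$-separated. By (8),
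$$\frac{Mq}2\ge\frac{9^{m-1}}{2(m+2)}\,p>p.$$
As $q\le2t^4$, Lemma 3.7 yields $\Delta(V)\ge\Phi(p)/7776$.

*The range $p<2^m$.* Put $\bar\omega:=\max\{1,\omega\}$, so that $\Phi(p)=\bar\omega^{-1/2}$. If $\bar\omega>m/1152$, then $\Phi(p)\le34m^{-1/2}\le544\,\Phi(2^m)$, because $t_{2^m}\le4$. The instance for $2^m$ scenarios then proves the claim.

Otherwise choose $q:=1$ and $\ell:=\lceil5\bar\omega\rceil\le6\bar\omega$. A uniformly random $\ell$-subset of $\{1,\dots,m\}$ meets a given $\ell$-subset in more than $\ell/2$ elements with probability at most $2^\ell(\ell/m)^{\ell/2}$. Greedy selection therefore gives $M\ge(m/(4\ell))^{\ell/2}$ such subsets with pairwise intersections of size at most $\ell/2$. Their normalized indicator vectors lie in $\Sigma$ and have pairwise distances at least one.

Since $m/\bar\omega\ge1152$, we have $m/(4\ell)\ge\sqrt{2m/\bar\omega}$. By (7),
$$\log_2M\ge\tfrac54\chi(\bar\omega)\ge\tfrac54\chi(\omega)>\kappa.$$
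So $M>p$, and Lemma 3.7 gives $\Delta(V)\ge1/(24\sqrt\ell)\ge\Phi(p)/59$. $\square$

## 4. Numerical tractability

A *worst-case oracle* returns, for given $x\in X$, a maximizer of $r_i(x,\cdot)$ over $U$ and the value $R_i(x,U)$ for each $i$. The proof of Lemma 3.1 uses one such call, one subgradient and one projection per step. For fixed $m$, it suffices to run it on a grid of reference points. This also produces decisions which certify the upper side of the sandwich.

**Proposition 4.1** (Computing the sandwich). *Let $L=D=1$, $0<\varepsilon\le1$ and $M:=(25m/\varepsilon)^{(m-1)/2}$. With at most $M\lceil\varepsilon^{-2}\rceil$ such steps, one obtains $V\subseteq U$ and $\hat X\subseteq X$ with $|V|\le mM\lceil\varepsilon^{-2}\rceil$, $|\hat X|\le M$ and*
$$\mathcal P(V)+2\varepsilon\mathbf 1\ \subseteq\ \operatorname{conv}\{R(x,U)\mid x\in\hat X\}+\mathbb R^m_{\geq}\ \subseteq\ \mathcal P(U)\ \subseteq\ \mathcal P(V).$$

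**Proof.** Let $h:=\sqrt{\varepsilon/m}$ and $Z:=(h\mathbb Z\cap[-2,2])^{m-1}\times\{0\}$, so that $|Z|\le(5/h)^{m-1}=M$. For each $z\in Z$, apply Lemma 3.1 with $K=\lceil\varepsilon^{-2}\rceil$ to
$$\psi_z(y):=\max_{\lambda\in\Lambda}\big(\lambda^\top(y-z)-\tfrac12\|\lambda\|^2\big).$$
Let $\hat X$ collect the resulting points $\hat x_z$, and let $V$ be the union of the resulting scenario sets. The second and third inclusions follow from convexity and from $V\subseteq U$.

For the first inclusion, fix $\lambda\in\Lambda$. Let $y=R(x,V)\in[0,1]^m$, where $x$ attains $g_V(\lambda)$, and put $\alpha:=y_m-\lambda_m$. The vector $y-\lambda-\alpha\mathbf 1$ lies in $[-2,2]^{m-1}\times\{0\}$. It therefore equals $z+\zeta$ with $z\in Z$ and $\|\zeta\|^2\le\varepsilon$. Dropping the constraint in the maximization, after taking out the constant $\alpha$, gives
$$\psi_z(y)\le\alpha+\tfrac12\|\lambda+\zeta\|^2=\lambda^\top(y-z)-\tfrac12\|\lambda\|^2+\tfrac12\|\zeta\|^2.$$
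On the other hand, by Lemma 3.1,
$$\lambda^\top(R(\hat x_z,U)-z)-\tfrac12\|\lambda\|^2\le\psi_z(R(\hat x_z,U))\le\psi_z(y)+\varepsilon.$$
Hence $\lambda^\top R(\hat x_z,U)\le g_V(\lambda)+2\varepsilon$. As $\lambda$ was arbitrary, separation completes the proof. $\square$

**Remark 4.2.** For fixed $m$, the number of oracle calls is $O(\varepsilon^{-(m+3)/2})$. By Theorem 2.2(ii), this order is optimal uniformly in $n$ and $d$ among methods which assemble $V$ from oracle answers. An efficient oracle cannot be expected in general, since minmax regret linear programming with interval costs is already NP-hard (Averbakh & Lebedev, 2005). For finite $U$, such as the vertex set of a given polytopal approximation, the oracle is a single pass through $U$ once the values $f_i^*(u)$ have been computed.

## 5. Connection to existing approaches

### 5.1. Connection to Groetzner and Werner (2022)

Their Theorem 3.12 does not require convexity in $x$, and it also gives uniform convergence of $R(\cdot,V)$ on $X$. Theorem 2.2 uses convexity and controls the upper image. It does not assert that every efficient solution for $V$ is nearly efficient for $U$. Suitable decisions are supplied by Proposition 4.1 and, under strong convexity, by Corollary 2.4(ii).

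Since $\Delta$ decreases under inclusion, the two constructions can be combined. Adding the $p$ vertices of their inner polytope to our $p$ scenarios retains their uniform error bound and attains our width.

### 5.2. Connection to scenario reduction

Becker et al. (2026) show that passing to the convex hull of $U$, or to the generators of a polytope, preserves the (relative) regret under linear uncertainty. Chlumsky-Harttmann et al. (2023) extend optimization-pessimization to several objectives and study when a reduced uncertainty set preserves the efficient solutions.

For a single scalarization, the arguments of Section 3.1 are classical. The use of Helly's theorem goes back to Levin (1969); see Anderson and Zachary (2022) for minmax regret. Extracting a certificate from a first-order method follows Nemirovski, Onn, and Rothblum (2010), and dimension-free subsets of this kind are known as coresets, cf. Clarkson (2010). These results concern one optimal value, whereas Theorem 2.2 concerns all weights at once.

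### 5.3. Connection to polytopal approximation

The exponent $(m-1)/2$ for the number of supporting halfspaces is due to Dudley (1974). Ararat, Ulus, and Umer (2023) prove the corresponding rate for a convex vector optimization algorithm. For fixed $m$, our upper bound could be obtained by combining Dudley's theorem with Lemma 3.2, and the nets of reference points in Lemma 3.5 and Proposition 4.1 are variants of his construction.

The rounding in Lemma 3.3 is Maurey's empirical method (Pisier, 1981). The first branch of $\Phi$ has the form of the entropy numbers of the embedding $\ell_1^m\to\ell_2^m$ (Schütt, 1984). Restricting weights as in Corollary 2.4(i) is a standard device in proper efficiency, cf. Henig (1982).

To our knowledge, the following are new: the recursion in Lemma 3.5, which yields the factor $m^{-1/2}$ with an absolute constant; the lower bound, which shows that the numbers of weights and of scenarios per weight must be multiplied; and the resulting characterization in Theorem 2.2.

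## 6. An illustrative example

Let $U$ be the unit ball in $\mathbb R^d$ with $d\ge2$, and let $f_i(x,u)=u^\top x$ for all $i$. If $X$ is the unit ball too, then $r_i(x,u)=u^\top x+\|u\|$ and $R_i(x,U)=1+\|x\|$. The two scenarios $\pm\mathbf e_1$ already give width zero.

In contrast, let $0<\varepsilon<1/2$ and consider a finite set $V\subseteq U$ with
$$\max_{u\in V}u^\top z\ge1-\varepsilon\qquad\text{for all unit vectors }z.\tag{14}$$
The balls of radius $\sqrt{2\varepsilon}$ around its points cover the unit sphere. Hence $|V|\ge c_d\,\varepsilon^{-(d-1)/2}$ for a constant $c_d>0$. Each of the following requirements forces (14), up to a factor of two in $\varepsilon$.

- *Uniform approximation.* For unit vectors $z$, we have $R_i(z,U)=2$ and $R_i(z,V)\le1+\max_{u\in V}u^\top z$. A uniform error of at most $\varepsilon$ thus implies (14).
- *Non-convex feasible sets.* If $X$ is the unit sphere, the same two formulas show that $\Delta(V)\le\varepsilon$ implies (14).
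- *Outer polytopes.* Let $X$ be the unit ball, and let $U^o\supseteq U$ be a polytope with $\mathcal P(U)+\varepsilon\mathbf 1\subseteq\mathcal P(U^o)$. Some $x$ then has $R_i(x,U^o)\le1+\varepsilon$. This forces $\|x\|\le\varepsilon$, and so $U^o\subseteq\frac{1+\varepsilon}{1-\varepsilon}U$. The rescaled vertices satisfy (14) with $2\varepsilon$.
- *Scenarios independent of the instance.* If (14) fails at $z$, let $X$ be the segment $[-z,z]$. Then $r_i(sz,u)=s\,u^\top z+|u^\top z|$ and $\min_xR_i(x,U)=1$, whereas $R_i(\tfrac\varepsilon2z,V)\le1-\varepsilon/2$. So $\Delta(V)\ge\varepsilon/2$.

In each of these four settings, the exponent of Groetzner and Werner (2022) is therefore optimal.

## 7. Conclusion and outlook

For convex Lipschitz problems, the number of scenarios needed to sandwich the non-dominated set of the robust (relative) regret can be bounded independently of the dimension of the uncertainty. Under linear uncertainty and for $n,d\ge m+2$, we have determined the best worst-case width up to absolute constants.

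Two questions remain. We have no matching lower bound for $\min\{n,d\}\le m+1$. Furthermore, the method of Section 4 has the optimal order in $\varepsilon$ for fixed $m$, but it does not attain the dependence on $m$ given by Theorem 2.2. It would be useful to turn the recursion of Lemma 3.5 into an equally simple algorithm.
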